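\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Asymmetric synapses break the storage budget of hierarchical neural networks at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbian networks on Dyson's hierarchical lattice can handle several patterns at once but store few of them, and this has been proposed as a general budget principle. We ask how many random patterns the \emph{best} network can keep as long-lived states, when its couplings need only obey the hierarchical decay bound with exponent $\sigma\in(1/2,1)$.

For symmetric couplings and a fixed positive overlap, we prove that the load is bounded uniformly in the size $N$ at every positive noise level $1/\beta$. As $\beta\to\infty$, the optimal load is $\beta^{2/(4\sigma-1)}$ up to a power of $\log\beta$, and one network attains it in both serial and parallel mode. Without symmetry, and for large $\beta$, the same wiring supports a load $\exp(\beta^{1/30}/2)$ in both modes, with any overlap below $1/8$. For $\beta\ge(\log_2N)^{30}$, an asymmetric network with $N/16$ visible neurons retrieves $N/(\log N)^{O(1)}$ patterns from corrupted cues. The networks we construct are designed circuits, not the output of local learning rules.
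\end{abstract}

\section{Introduction}

Most of the theory of associative memory concerns networks in which distance plays no role. Dyson's hierarchical lattice \cite{dyson} is a tractable setting where it does: neurons form nested communities, and couplings decay as a power of the size of the smallest community containing both ends.

Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani \cite{source,companion} placed the Hebb rule on this lattice. Using free-energy bounds, signal-to-noise estimates and simulations, they found serial states, where the whole network displays one pattern, and parallel states, where different communities display different patterns. Their estimate of the critical load stays finite as the network grows. They read this as a \emph{budget principle}: multitasking is paid for by a loss of capacity.

This leaves open what causes the loss. It might be the Hebb rule, the demand for multitasking, or the weakness of distant synapses. To decide, one has to optimize over all the networks that the wiring allows, as Gardner did in the mean-field case \cite{gardner}. We do so here. Bounded load turns out to be a law for all symmetric networks, and we find its sharp dependence on the noise, up to logarithms. At that precision, multitasking costs nothing extra. At low noise the bound fails by a stretched-exponential factor once the synapses may be asymmetric.

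The next two subsections recall the background and state the results. Section 2 treats the Dyson ferromagnet and then general symmetric networks by statistical mechanics. Section 3 treats asymmetric networks by signal-to-noise amplification.

\subsection{Mean-field storage and related work}

In the fully connected model \cite{hopfield}, the symmetric Hebb rule already stores order $N$ patterns with few errors \cite{ags,newman}. Optimal asymmetric couplings store $2N$ patterns exactly \cite{gardner}, which is the same order. Goldfeld, Bresler and Polyanskiy \cite{gbp} study how many freely encoded bits a given Ising system retains. Our question is different, since the patterns are prescribed and the network is chosen.

We borrow several ideas. The upper bound combines Holley's free-energy method \cite{holley}, counting of networks as in \cite{abu}, and the Frieze--Kannan decomposition \cite{fk}. The constructions use exact linear association as in the projection rule \cite{pgd}, and unary hidden representations \cite{bmw}. Sensing by time averaging goes back to \cite{bp}, and exponential sensitivity out of equilibrium appears in \cite{oh}. For asynchronous threshold circuits, self-stabilization and reliable irreversible media, see \cite{orponen,dijkstra,gacs}.

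\subsection{Arbitrary synapses on a hierarchical topology}

Let $N$ be a power of two. A \emph{block} is a dyadic subinterval of $\{1,\dots,N\}$, and $2^{d_{ij}}$ is the size of the smallest block containing $i$ and $j$. Fix $\sigma\in(1/2,1)$ and put
\[
\theta=2-2\sigma,\qquad \kappa=\frac{2}{4\sigma-1}.
\]
A network $(J,h)$ is \emph{admissible} if
\begin{equation}\label{adm}
J_{ii}=0,\qquad |J_{ij}|\le\sum_{l\ge d_{ij}}2^{-2\sigma l},\qquad |h_i|\le1 .
\end{equation}
The Hebbian couplings of \cite{source}, divided by the number of patterns, are admissible. Each neuron is updated at the times of its own rate-one Poisson process, by the Glauber rule
\[
S_i\leftarrow\operatorname{sign}\Big[\beta\Big(\sum_jJ_{ij}S_j+h_i\Big)+\eta\Big],\qquad
\Prob(\eta\le x)=\frac{1+\tanh x}{2},
\]
with independent noises $\eta$. If $J$ is symmetric, the dynamics is reversible for the Gibbs measure $\mu\propto e^{-\beta H}$, where $H=-\sum_{i<j}J_{ij}S_iS_j-\sum_ih_iS_i$.

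The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^N$. The network may depend on them in any way. It \emph{holds} a configuration $\zeta$ up to time $t$ with overlap $m$ if, for some initial distribution,
\begin{equation}\label{hold}
\frac1t\int_0^t\E\Big[\frac{\zeta\cdot S(u)}N\Big]\,du\ge m .
\end{equation}
An \emph{$\ell$-mosaic} is a configuration that coincides with one of the patterns on each block of size $\ell$. Thus $\ell=N$ is serial processing, and $\ell<N$ is parallel processing of $N/\ell$ tasks.

\begin{theorem}\label{upper}
For each $m\in(0,1)$ there is $C=C(\sigma,m)$ with the following property. Suppose that
\[
\beta\ge1,\qquad p\ge C\beta^\kappa,\qquad \log t\ge C\beta^{2\sigma/(2\sigma-1)} .
\]
Then for every $N$, with probability at least $1-e^{-N}$, no symmetric admissible network holds each of the $p$ patterns up to time $t$ with overlap $m$.
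\end{theorem}

Some condition on $t$ is needed, because small frozen blocks keep a positive overlap with any random pattern for a time $e^{c\beta}$.

For the lower bounds we demand much more than serial storage. A load $p$ is \emph{attained} at $(\beta,m)$ if there are $c>0$ and a choice of admissible network, for each $N$ and each set of patterns, with the following property. For any block sizes $\ell=\ell_N\ge(\log N)^{2/\theta}$, with probability tending to one, the network holds every $\ell$-mosaic up to time $\exp(c\ell^\theta)$ with overlap $m$.

\begin{theorem}\label{sym}
For $m\in(0,1)$ and $\beta\ge\beta_0(\sigma,m)$, symmetric networks attain a load $p\ge\beta^\kappa/(\log\beta)^{22}$.
\end{theorem}

\begin{theorem}\label{asym}
For $m\in(0,1/8)$ and $\beta\ge\beta_0(\sigma,m)$, asymmetric networks attain a load $p\ge\exp(\beta^{1/30}/2)$.
\end{theorem}

These statements concern the existence of long-lived states. The last one adds recall by content.

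\begin{theorem}\label{cue}
Let $N=2^s\to\infty$ and $\beta\ge s^{30}$. Let $1\le\tau\le\sqrt N$ be an integer and let $p\le N/(64\tau s^6)$. There is an admissible asymmetric network with $N/16$ visible neurons for which the following holds, with probability $1-o(1)$ over the patterns.

Start the visible neurons from any cue that differs from a pattern on at most a tenth of them, and the other neurons from a rest state determined by the cue alone. With probability $1-o(1)$, at all times in $[2N^{12},N^{13}e^\tau]$, at most $\tau s^6$ visible neurons differ from that pattern.
\end{theorem}

For $\beta=s^{30}$ and $\tau$ a large power of $s$, this gives $N/(\log N)^{O(1)}$ patterns. At the same noise and for the same time, Theorem \ref{upper} allows a symmetric network only $O((\log N)^{60})$.

Below, constants $C,c$ depend at most on $\sigma$ and $m$, unless stated otherwise.

\section{Insights from statistical mechanics}

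\subsection{Serial and parallel states in the Dyson model}

Write $m_B$ for the mean spin of a block $B$. Dyson's ferromagnet at inverse noise $b$ has the Gibbs measure
\[
\nu\propto\exp\Big(\frac b2\sum_{|B|\ge2}|B|^\theta m_B^2\Big),
\]
and its couplings satisfy \eqref{adm}. For a set $U$ of configurations, let $\partial U$ consist of those elements of $U$ that one flip can take out of $U$.

\begin{lemma}\label{well}
Let $b$ be large, $\varepsilon=b^{-1/4}$ and $\ell\ge4/\varepsilon$. Give each of the $M$ blocks of size $\ell$ a sign $r_B$, and let $U=\{r_Bm_B\ge1-\varepsilon\text{ for all these }B\}$. Then $\nu(\partial U)\le Me^{-\ell^\theta}\nu(U)$.
\end{lemma}

\begin{proof}
We first prove a form of Dyson's long-range order. Suppose sibling blocks $B,B'$ have magnetizations of opposite signs, both at least $x$ in modulus. They feel the same field from outside their parent. Flip the one opposed to that field, or the negative one if the field vanishes. This lowers the energy by at least $|B|^\theta x^2/2$, and the map is at most two-to-one. So the event has probability at most $2e^{-b|B|^\theta x^2/2}$. Integrating over $x$ gives
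\[
\E|m_B|-\E|m_{B\cup B'}|\le C(b|B|^\theta)^{-1/2}.
\]
Sum over the levels, then use Markov's inequality and spin-flip symmetry. An isolated Dyson block of any size thus has magnetization at least $1-Cb^{-1/2}$ with probability at least $1/4$.

Now fix a block of size $\ell$, say with sign $+$, and condition on its complement. Split it into $2^j$ sub-blocks, with magnetizations $y=(y_1,\dots,y_{2^j})$ and mean $\bar y$. The conditional measure is the product of the isolated measures of the sub-blocks, reweighted by $e^{b\ell^\theta Q(y)}$, where
\[
Q(y)=G(\bar y)+\frac12\sum_{d=0}^{j-1}2^{-d\theta}\sum_{B\text{ at depth }d}m_B^2,\qquad
|G'|\le z_0:=\sum_{i\ge1}2^{i(1-2\sigma)}.
\]
Fix $j$ with $\frac12 2^{(j-1)(1-\theta)}\ge z_0+1$. If $1-\bar y\le2^{-j}$, all these $m_B$ are nonnegative, so $1-m_B^2\ge1-m_B$. Keeping only $d=j-1$ for the lower bound, we get
\[
1-\bar y\le Q(1,\dots,1)-Q(y)\le C(1-\bar y).
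\]
On the boundary of the constraint we have $\varepsilon/2\le1-\bar y\le\varepsilon$. Compare this with the event that all $y_a\ge1-Cb^{-1/2}$, on which the constraint holds. The ratio of the two conditional probabilities is at most
\[
4^{2^j}\exp\big[-b\ell^\theta(\varepsilon/2-Cb^{-1/2})\big]\le e^{-\ell^\theta}.
\]
Summing over the $M$ blocks proves the lemma.
\end{proof}

Both fixed-noise constructions use Dyson ferromagnets to store the \emph{name} of the current pattern. Let $p=2^k$ and index the patterns by $r\in\{\pm1\}^k$. Cut the lattice into blocks of size $n$, called \emph{regions}. In each region reserve $k$ blocks of size $w$, called \emph{ports}. The $a$-th \emph{register} is the union of the $a$-th ports, and it inherits a binary tree. Give it the Dyson couplings of that tree, multiplied by $(w/n)^{2\sigma}$. These are admissible, and the effective inverse noise is $b=\beta(w/n)^{2\sigma}$.

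An $\ell$-mosaic prescribes the sign $r_a$ for register $a$ wherever the mosaic shows pattern $r$. Let $U$ be the intersection of the corresponding events of Lemma \ref{well}, with blocks of $\ell w/n$ register neurons.

Suppose that the Gibbs measure $\mu$ of a symmetric network has the product of the $k$ Dyson measures as its marginal on the registers. Start the dynamics from $\mu_U=\mu(\cdot\,|U)$. Its path law is at most $1/\mu(U)$ times the stationary one, under which exits from $U$ occur at rate at most $N\mu(\partial U)$. Hence
\begin{equation}\label{stay}
\|\Prob(S(u)\in\cdot)-\mu_U\|_{TV}=\Prob(S(u)\notin U)\le uN^2e^{-(\ell w/n)^\theta}.
\end{equation}
For $\ell\ge(\log N)^{2/\theta}$, this tends to zero uniformly in $u\le\exp[\frac12(\ell w/n)^\theta]$. Moreover, tree automorphisms act transitively within each block. So under $\mu_U$ each register neuron has the wrong sign with probability at most $\varepsilon/2$.

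\subsection{The budget of a symmetric network}

To prove Theorem \ref{upper}, we show that long-lived states are close to equilibrium, and that equilibrium depends on only $O(\beta^\kappa)$ bits per neuron of the couplings. Put $\delta=m^2/12$, and write $\KL$ for relative entropy.

\begin{lemma}\label{local}
Let $\beta$ and $t$ be as in Theorem \ref{upper}. For any symmetric admissible network and any initial distribution, the time-averaged law $\bar\nu$ on $[0,t]$ satisfies $\KL(\bar\nu\|\mu)\le\delta N$.
\end{lemma}

\begin{proof}
For a set $B$ of neurons and a law $\nu$, put
\[
D_B(\nu)=\E_\nu\,\KL\big(\nu(\cdot\,|S_{B^c})\,\|\,\mu(\cdot\,|S_{B^c})\big).
\]
By the chain rule, updating neuron $i$ lowers $\KL(\nu\|\mu)$ by exactly $D_i(\nu)$. By convexity, $\KL(\nu\|\mu)$ therefore decreases along the dynamics at rate at least $\sum_iD_i(\nu)$. Its initial value is at most $C\beta N$, and each $D_i$ is convex. Thus $\sum_iD_i(\bar\nu)\le C\beta N/t$.

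We use two standard facts \cite{cmt}. For a product reference measure, relative entropy is at most the sum of the conditional relative entropies of the factors. After reweighting the reference measure by $e^V$, the same holds with the factor $e^{\max V-\min V}$. For a block of size $L$, these give $D_B\le e^{C\beta L}\sum_{i\in B}D_i$.

The interaction energy of such a block with its complement is at most $CL^\theta$. Delete all these interactions, apply the first fact to the resulting product over blocks, and restore them. This yields
\[
\KL(\bar\nu\|\mu)\le\sum_{|B|=L}D_B(\bar\nu)+C\beta NL^{1-2\sigma}
\le C\beta N\Big(\frac{e^{C\beta L}}t+L^{1-2\sigma}\Big).
\]
Take $L$ of order a large constant times $\beta^{1/(2\sigma-1)}$. If this exceeds $N$, take $L=N$, in which case the last term is absent.
\end{proof}

\begin{lemma}\label{net}
For $\beta\ge1$ there is a family of at most $\exp(CN\beta^\kappa)$ functions such that, for every symmetric admissible network, $\beta H$ is uniformly within $\delta N$ of a member.
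\end{lemma}

\begin{proof}
Put $L_*=\beta^\kappa$. For powers of two $L$, let
\[
\delta_L=c\,\delta\,\min(L/L_*,L_*/L)^{\sigma-1/2},
\]
with $c$ so small that $\sum_L\delta_L\le\delta$. Let $Q$ be the $n\times n$ matrix of the numbers $\beta J_{ij}$ between the halves of a block of size $L=2n$. Its entries are at most $C\beta L^{-2\sigma}$ in modulus. We approximate $x^TQy$ within $\delta_Ln$, for all $x,y\in\{\pm1\}^n$.

\emph{Small blocks, $L\le L_*$.} Round each entry, independently and without bias, to a neighboring multiple of $\delta_L/(2\sqrt n)$. By Hoeffding's inequality, a given pair $x,y$ has too large an error with probability at most $2e^{-8n}$. So some rounding works for all $4^n$ pairs. Since $\beta=L_*^{2\sigma-1/2}$, the logarithm of the number of rounded matrices, per neuron, is at most $CL(1+\log(L_*/L))$.

\emph{Large blocks, $L>L_*$.} Start from $Q'=0$. While some pair has $x^T(Q-Q')y>\delta_Ln$, add $\delta_Lxy^T/n$ to $Q'$. Each step lowers the squared Frobenius norm of $Q-Q'$ by at least $\delta_L^2$. The number of steps is thus at most
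\[
\|Q\|_F^2/\delta_L^2\le CL_*(L/L_*)^{1-2\sigma},
\]
and each step is described by one bit per neuron.

Both bounds sum over $L$ to at most $CL_*$, and the total error is at most $\delta N/2$. Rounding the $\beta h_i$ to accuracy $\delta/2$ costs a further $\log(C\beta)$ per neuron.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Suppose a network holds $\xi$. Let $\mu'$ be the Gibbs measure of its approximation from Lemma \ref{net}. The Gibbs variational principle and Lemma \ref{local} give
\[
\log\E_{\mu'}e^{m\xi\cdot S}\ge m\,\E_{\bar\nu}[\xi\cdot S]-\KL(\bar\nu\|\mu')\ge(m^2-3\delta)N=\tfrac34m^2N .
\]
For a fixed $\mu'$, the average of $\E_{\mu'}e^{m\xi\cdot S}$ over $\xi$ is $(\cosh m)^N\le e^{m^2N/2}$. So one pattern satisfies the displayed inequality with probability at most $e^{-m^2N/4}$. The probability that all $p$ patterns satisfy it for some member of the family is at most $\exp(CN\beta^\kappa-pm^2N/4)$. This is at most $e^{-N}$ when $p/\beta^\kappa$ is large enough.
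\end{proof}

\subsection{A symmetric network that meets the budget}

We attach to the registers a circuit that turns the name $r$ into the pattern $\xi^r$. Since couplings are symmetric, this circuit acts back on the registers as a random field, which could destroy their order \cite{im}. We cancel that field exactly.

\begin{proof}[Proof of Theorem \ref{sym}]
Let $p=2^k$ be maximal with $p^{2\sigma-1/2}k^{11}\le\beta$. Since $\kappa<2$, this $p$ is as large as claimed. Take $w=p$ and a power of two $n\in[pk^2,2pk^2)$. Put $\Lambda=k^5\sqrt p$. In this proof, $o(1)$ refers to $\beta\to\infty$.

\emph{The circuit.} In each region choose one neuron $s_a$ of each port. Set aside two further kinds of neurons.
\begin{itemize}
\item For each $a\le k$, a \emph{copy} consisting of $p$ neurons. Let $n_a$ be the number of them equal to $-1$.
\item For each $A\subseteq\{1,\dots,k\}$, the $\lceil\log_2(k+1)\rceil$ binary digits of an integer $v_A$, placed in a block of size less than $2k$. A digit is $(1-S_i)/2$, so the spin of the last digit is $c_A=(-1)^{v_A}$.
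\end{itemize}
Together with the ports, these use a fraction $O(1/k)$ of the region. Call the remaining neurons visible.

For a visible neuron $i$, expand $\xi_i^r=\sum_A\hat\xi_i(A)\prod_{a\in A}r_a$. Call $i$ \emph{exceptional} if some $|\hat\xi_i(A)|$ exceeds $k/\sqrt p$, and in that case replace $\hat\xi_i$ by $0$. These events are independent, and each has probability at most $2pe^{-k^2/2}=o(1)$.

Let $\phi:\{\pm1\}^k\to[-1,1]$ be a function to be chosen, with coefficients $\hat\phi(A)$ in the same expansion. Add to $-\beta H$ the quadratic polynomial
\begin{equation}\label{circuit}
-E+\sum_Ac_A\Big(\hat\phi(A)+k\sum_i\hat\xi_i(A)S_i\Big)
+\Lambda\sum_a\Big[s_a\Big(1-\frac{2n_a}p\Big)-1\Big],
\end{equation}
where
\[
E=\Lambda\Big[\frac{k+1}p\sum_an_a(p-n_a)+\sum_A\Big(v_A-\frac1p\sum_{a\in A}n_a\Big)^2\Big].
\]

\emph{Admissibility.} The linear coefficients in \eqref{circuit}, and the coefficients linking digits of the same $v_A$, are $O(k^7\sqrt p)$. This is less than $\beta(2k)^{-2\sigma}$. All other pair coefficients are $O(k^6/\sqrt p)$, whereas $\beta n^{-2\sigma}\ge k^7/(4\sqrt p)$. So \eqref{adm} holds.

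\emph{Valid states.} For each $r$, the \emph{valid state} $r$ has all neurons of copy $a$ equal to $r_a$, and $v_A=\#\{a\in A:r_a=-1\}$. In this state $E=0$, and a non-exceptional visible neuron feels exactly the field $k\xi_i^r$. Summing over the visible neurons therefore gives a factor $Z_0$ that does not depend on $r$.

For any other state of the copies and digits, let $r$ record the majorities of the copies, with ties broken arbitrarily. Let $d\le kp/2$ be the number of copy neurons that dissent from $r$. Let $d'$ be the number of integers $v_A$ that differ from their values in the valid state $r$. Using $(x-y)^2\ge x^2/2-y^2$, we obtain
\[
\frac E\Lambda\ge\frac{(k+1)d}2+\frac{d'}2-p\Big(\frac dp\Big)^2\ge\frac{d+d'}2 .
\]
Changing one $c_A$ changes the middle term of \eqref{circuit} by at most $2+2nk^2/\sqrt p\le\Lambda/4$. The last term of \eqref{circuit} is never positive. So the invalid states have total weight at most
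\[
e\,pZ_0\Big[(1+e^{-\Lambda/2})^{kp}(1+2ke^{-\Lambda/4})^p-1\Big]=o(Z_0).
\]
Given $s=(s_1,\dots,s_k)$, the valid state $s$ has weight $Z_0e^{\phi(s)}$. The other valid states together have weight at most $pZ_0e^{1-2\Lambda}$.

\emph{Cancelling the back-reaction.} We have shown that the partition function of \eqref{circuit}, given $s$, has the form
\[
Z_0\exp[\phi(s)+\Delta_\phi(s)],\qquad \sup_{\phi,s}|\Delta_\phi(s)|=o(1).
\]
The map $\phi\mapsto-\Delta_\phi$ is continuous from $[-1,1]^p$ to itself. By Brouwer's theorem it has a fixed point, and we choose one in each region. The partition function is then independent of $s$. Consequently the marginal of the full Gibbs measure on the registers is exactly the product of Dyson measures, and \eqref{stay} applies.

Under $\mu_U$, the vector $s$ of a region is the prescribed name with probability at least $1-k\varepsilon$. This is $1-o(1)$, because $b\ge\sqrt p$. Given the registers, the circuit is in the valid state $s$ with probability $1-o(1)$. Each non-exceptional visible neuron then has mean $\xi_i^s\tanh k$. By the law of large numbers, the fraction of exceptional neurons is $o(1)$ with probability tending to one as $N\to\infty$. So every mosaic has overlap $1-o(1)$ under its measure $\mu_U$, and \eqref{stay} gives \eqref{hold}.
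\end{proof}

\section{Insights from signal-to-noise amplification}

Lemma \ref{net} says that equilibrium is blind to most of the information in the weak synapses. An asymmetric network can read that information by averaging over time. A field of size $L^{-4}$ takes polynomially many samples to detect, but counting those samples takes only $O(\log L)$ neurons.

\subsection{A module that reads weak fields}

Let $s$ be large, $L=2^s$, $T=L^{12}$ and $\beta\ge s^{30}$. Let $R$ be the power of two in $[s^6,2s^6)$. A \emph{module} is a block of $R$ neurons inside a region of size $L$. We call $R/8$ of its neurons \emph{cells}, and denote them by $x_i$. Put $I_q=[qT,(q+1)T)$.

\begin{proposition}\label{amp}
For each cell, let $\Phi_i$ be an affine function of the module's cells and of the region's neurons outside the module, with all coefficients at most $L$ in modulus. One can choose admissible thresholds and incoming couplings for the module, and events $G_0,G_1,\dots$, as follows.

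The events depend only on the update times and noises of the module, and $\Prob(G_q)\ge1-e^{-s^2/2}$. On $G_q$, for every cell $i$, every $u\in I_q$ and each $\varsigma=\pm1$,
\begin{equation}\label{spec}
\varsigma\Phi_i\ge1\text{ throughout }[(q-1)_+T,u)\quad\Longrightarrow\quad x_i(u)=\varsigma .
\end{equation}
For $q\ge1$ the initial state is arbitrary. For $q=0$ we require that $x_i(0)=\varsigma$ and that the module starts from a rest state determined by its cells.
\end{proposition}

\begin{proof}
In this proof we write neuron values as $0$ and $1$.

\emph{Gates.} A rule $z\leftarrow\one[\sum_jw_jz_j\ge\vartheta]$, with integers satisfying $\sum_j|w_j|+|\vartheta|\le4R$, is implemented by the field $R^{-4}(\sum_jw_jz_j-\vartheta+\frac12)$. This is admissible. Call an update \emph{faulty} if $|\eta|\ge s^2$. Since $\beta R^{-4}/2\ge s^2$, every other update follows the rule. We first describe the circuit without faults. A \emph{round} is a time interval in which every neuron of the module is updated.

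\emph{Clock.} Take $K=10s^5$ gates with
\[
z_j\leftarrow z_{j-1}\quad(2\le j\le K),\qquad
z_1\leftarrow\one\Big[\sum_{j\ge3}z_j\le(K-3)z_2\Big].
\]
After the first update of $z_2$ we have $z_1=z_2$. Both keep this value until all the $z_j$ share it, which happens within $K$ rounds. From then on, a single front of ones and a single front of zeros cross the chain in turn. Such a \emph{cycle} takes at most $2K$ rounds. For $1\le j\le9$, \emph{stage $j$} is the part of the cycle in which $z_{js^5}=1$ and $z_{(j+1)s^5}=0$.

\emph{Latches.} A latch consists of gates $x,x',\mathrm{set},\mathrm{reset}$, with
\[
x'\leftarrow x,\qquad x\leftarrow\one[x'+\mathrm{set}-\mathrm{reset}\ge1].
\]
If exactly one of set and reset is on for two rounds, the corresponding value is written. If both are off, then $x=x'$ after one round, and this value is kept. Each set or reset gate will be a conjunction of a stage condition and of data that are constant during that stage. Every cell is the neuron $x$ of a latch.

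Further latches hold a \emph{control state} $(\alpha,j,c)$. Here $\alpha$ is a cell index modulo $R/8$, and $j,c$ are counters modulo $L^{10}$. A second bank of latches serves as a buffer for the next control state.

\emph{Sensors.} Put $a=3s^5$. Each cell has a sensor neuron $g_i$ with field
\[
R^{-4}\big(z_a-z_{a+1}-1-d(\alpha,i)\big)+L^{-4}\Phi_i .
\]
Here $d(\alpha,i)$ is the Hamming distance between binary expansions, which is affine in the digits of $\alpha$. The second term uses couplings of size at most $L^{-3}$, so it is admissible, and its total size is at most $2L^{-2}$.

Thus an update sets $g_i=0$ unless $\alpha=i$, $z_a=1$ and $z_{a+1}=0$. In that case it sets $g_i=\one[\beta L^{-4}\Phi_i+\eta>0]$. A \emph{flag} latch $(f,f')$ has $\sum_ig_i$ in place of its set gate. A \emph{trial} is the evolution of the sensor $g_\alpha$ and the flag during stage 3, starting from $g_\alpha=f=f'=0$. Its outcome is the final value of $f$.

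Let $X^\pm$ be the outcome of a fault-free trial in which $\beta L^{-4}\Phi_i$ is replaced by the constant $\pm L^{-4}$, with the same update times and noises. The outcome increases with the values taken by the sensor. So the true outcome is at least $X^+$ if $\Phi_i\ge1$ throughout the trial, and at most $X^-$ if $\Phi_i\le-1$ throughout.

With probability $4^{-4}$, the first four updates among $g_i,f,f',z_{a+1}$ occur in this order. The outcome is then the single value sampled by the sensor. Since $X^+\ge X^-$ always,
\begin{equation}\label{gap}
\E X^+-\E X^-\ge4^{-4}\tanh(L^{-4}).
\end{equation}
Put $\pi=(\E X^++\E X^-)/2$.

\emph{Program.} Each cycle does the following.
\begin{itemize}
\item Stage 1 resets the flag, and stage 3 performs a trial.
\item If $j<L^{10}-1$, stage 5 writes $(\alpha,j+1,c+f)$ into the buffer. Otherwise it writes $(\alpha+1,0,0)$ into the buffer and $\one[c+f\ge\pi L^{10}]$ into cell $\alpha$.
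\item Stage 7 copies the buffer into the control state.
\end{itemize}
The other stages are idle. The data for stage 5 come from an acyclic circuit of $O(s)$ Boolean gates, which increments and compares binary numbers. In all we use $5R/8+K+O(s)<R$ neurons. In the rest state, $x_i'=x_i$ for the cells and all other neurons are $0$.

\emph{The event $G_q$.} We require the following on $[(q-1)_+T,(q+1)T]$.
\begin{enumerate}
\item No update is faulty.
\item Every interval of length $s^2$ is a round.
\item No $s^5$ consecutive clock neurons are updated in order within a time $2s^4$.
\item Run the fault-free clock from any of its $2^K$ states, using the actual update times. For each $i$, and any $L^{10}$ consecutive cycles among its first $2T$, the average of $X^+$ exceeds $\pi$ and that of $X^-$ is below $\pi$.
\end{enumerate}
By first-moment bounds, the first three conditions fail with probability at most
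\[
4RTe^{-2s^2}+R(2T+1)e^{-s^2}+2KT\,\frac{(2s^4)^{s^5-1}}{(s^5-1)!}.
\]
In the fourth, different cycles give independent outcomes by the strong Markov property. By \eqref{gap} and Hoeffding's inequality, it fails with probability at most $2^K\cdot4RTe^{-cL^2}$. The total is below $e^{-s^2/2}$.

On $G_q$, each stage lasts at least $2s^2$ rounds. This suffices for the latches and the acyclic circuit to settle. From any initial state, the module therefore follows the program after $K$ rounds and two further cycles. Within $L^{10}$ more cycles both counters are reset. From then on, every value written into a cell is based on $L^{10}$ complete trials for that cell.

This recovery, together with one sweep over all the cells, takes time at most $(R+2)L^{10}\cdot2Ks^2<T$. Under the hypothesis of \eqref{spec}, condition 4 makes each such value for cell $i$ equal to $\varsigma$. This proves \eqref{spec} for $q\ge1$. From the rest state the program runs correctly from time $0$, which gives the case $q=0$.
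\end{proof}

\subsection{Signal analysis for serial and parallel retrieval}

\begin{proof}[Proof of Theorem \ref{asym}]
Let $s=\lfloor\beta^{1/30}\rfloor$ and use regions of size $n=L=2^s$. Choose powers of two
\[
p=2^k\in\big(L/(2s),\,L/s\big],\qquad w\in\big(L/(2s^2),\,L/s^2\big].
\]
Then $p\ge\exp(\beta^{1/30}/2)$, $b\ge s^{26}/4$ and $\varepsilon\le2s^{-6}$. The registers receive no input from other neurons, so \eqref{stay} applies to them alone. Start them from $\mu_U$, and all other neurons from a fixed state.

Fill the rest of each region with modules. Use $p$ of its cells as selectors $y_r$, and call the other cells visible. Visible cells make up a fraction $1/8-O(1/s)$ of all neurons. Return to $\pm1$ values, let $M_a$ be the total spin of port $a$, and choose
\[
\Phi_{y_r}=\sum_{a=1}^kr_aM_a-(k-1)w,\qquad
\Phi_i=\sum_r\xi_i^r\,\frac{1+y_r}2\quad(i\text{ visible}).
\]
Suppose at most $w/4$ port neurons of the region are wrong. Then the prescribed selector has $\Phi\ge w/2$, and every other selector has $\Phi\le-w/2$.

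To keep the ports correct over whole time intervals, we use the stability of small aligned blocks observed in \cite{source}. In the Dyson model, the coupling to the nearest neighbor is at least $1/4$. For a suitable $j=j(\sigma)$, the total coupling of a neuron to the outside of its block of size $2^j$ is at most $1/8$. A unanimous register block of that size can thus change only at an update with $|\eta|\ge b/8\ge s^2$.

Fix a region and a time $u\in I_q$, with $q\ge2$ and $u\le\exp[\frac12(\ell w/n)^\theta]$. Consider three events.
\begin{itemize}
\item At time $(q-2)T$, at most $2^{-j}w/4$ of its port neurons are wrong. By \eqref{stay} and Markov's inequality, this fails with probability $O(k\varepsilon)$, plus a term vanishing as $N\to\infty$.
\item Its ports have no faulty update in $I_{q-2}\cup I_{q-1}\cup I_q$. This fails with probability at most $6LTe^{-2s^2}$.
\item $G_{q-1}$ and $G_q$ hold for all its modules. This fails with probability at most $2Le^{-s^2/2}$.
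\end{itemize}
When all three occur, at most $w/4$ port neurons are wrong throughout the three intervals. By \eqref{spec}, the selectors are correct throughout $I_{q-1}\cup I_q$. Hence all visible cells are correct throughout $I_q$. The initial time $2T$ is negligible as $N\to\infty$, so the visible cells contribute at least $1/8-O(1/s)-o(1)$ to \eqref{hold}.

Finally, neither the network nor its initial distribution depends on the pattern entries at non-visible sites. Condition on the visible entries. For each mosaic, the other sites contribute a sum of independent signs with weights at most $1/N$. This is below $-1/s$ with probability at most $e^{-N/(2s^2)}$. There are only $p^{N/\ell}=e^{o(N)}$ mosaics, so a union bound finishes the proof.
\end{proof}

\subsection{Signal analysis for retrieval from a corrupted cue}

\begin{proof}[Proof of Theorem \ref{cue}]
Take a single region, $L=N$, and fill it with modules. Let $n=N/16$ cells be visible. Put $\rho=2R\tau$. Since $p\rho\le n$, we can assign to each pattern its own group of $\rho$ hidden cells. Let $Y_r$ be the number of active cells in group $r$. Choose
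\[
\Phi=\sum_{i\text{ visible}}\xi_i^rx_i-\frac n2\quad(\text{cells of group }r),\qquad
\Phi_i=\sum_r\xi_i^rY_r+\frac\rho2x_i\quad(i\text{ visible}).
\]
All hidden cells start inactive, and all modules start at rest.

With probability $1-o(1)$, distinct patterns have inner product at most $n/10$ in modulus on the visible cells. Say the cue belongs to pattern $1$. While there are at most $n/10$ visible errors, group $1$ has $\Phi\ge3n/10$ and every other group has $\Phi\le-n/5$.

The events $G_q$ of different modules are independent. For a given $q$, more than $\tau$ of them fail with probability at most $(Ne^{-s^2/2})^\tau$. So, with probability $1-o(1)$, none fails for $q\le2$ and at most $\tau$ fail for each $q\le Ne^\tau$. Assume this.

Apply \eqref{spec} by induction over the update times in $I_0\cup I_1\cup I_2$. No wrong group becomes active, and no initially correct visible cell becomes wrong. Group $1$ is fully active throughout $I_1\cup I_2$. All visible cells are therefore correct throughout $I_2$.

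We claim that during each later $I_q$, only cells in modules where $G_q$ fails can be wrong. There are at most $\tau R/8=\rho/16$ such cells. As long as the claim holds, the hidden cells have the margins computed above, and each visible cell has
\[
\xi_i^1\Phi_i\ge\rho-\rho/16-\rho/2\ge1 .
\]
By \eqref{spec}, there is no first time at which the claim fails. Since $\tau R/8\le\tau s^6$, the theorem follows.
\end{proof}

\section{Conclusions and outlooks}

The loss of capacity reported in \cite{source} does not depend on the Hebb rule. Under the wiring bound \eqref{adm} and at positive noise, every symmetric network has a bounded load of long-lived patterns. At low noise the optimum is $\beta^{2/(4\sigma-1)}$ up to logarithms, whether one asks for a single task or for $N/(\log N)^{O(1)}$ of them. The proof uses detailed balance, and this cannot be dispensed with: asymmetric networks with the same wiring reach a stretched-exponential load.

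Our constructions use finely set weights, and the asymmetric ones are slow. The constants $1/30$, $1/8$ and $1/16$ have not been optimized. Two questions remain open. One is whether the asymmetric load is finite at all for a fixed large $\beta$. The other is whether a local learning rule can realize part of the gain.

\end{document}
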